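\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib,enumitem,booktabs}
\usepackage[margin=1in]{geometry}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Pmin}{|\mathcal{P}_{\min}|}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\bf Polynomial-time mean structure learning at the sharp threshold under unknown dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several independent studies each record several dependent vector outcomes, and we wish to learn which of these data sources share a mean model. \citet{Hector} showed that a fusion-penalized generalized method of moments has some local minimizer equal to the oracle estimator, for partition sets of comparable size and a diverging tuning parameter. We give a polynomial-time procedure that recovers the partition, and hence the oracle estimator, down to the smallest possible separation, including the leading constant. The number of partition sets, their parameters and the dependence between sources are all unknown, and the outcomes need not be Gaussian. The dependence must be well conditioned but need not be sparse or otherwise structured. The resulting estimator is a local minimizer of the original objective for a data-driven tuning parameter. Examples show that dependence can reduce the required sample size by an arbitrarily large factor.
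\end{abstract}

\noindent{\it Keywords: Exact recovery, Generalized method of moments, Oracle property, Spectral filtering.}

\section{Introduction}

Pooling data sources improves precision only if the pooled sources share their regression parameters. \citet{Hector} studied how to decide this when $K$ independent studies, with $N$ participants in all, each observe $J$ dependent outcome vectors, such as brain regions in an imaging consortium. Each of the $L=JK$ sources has a $q$-dimensional parameter and a quadratic inference function (QIF) \citep{QLL}. These are combined by the generalized method of moments (GMM) \citep{Hansen} under a concave pairwise fusion penalty.

The main result of that paper, its Theorem 2, states that some local minimizer equals the oracle estimator, which knows the partition of the sources, with probability tending to one. It assumes that $Lq$ is at most of the order of the smallest partition set, so $q$ and the number of sets are bounded. As stated, it also requires a tuning parameter $\lambda\gg\{N/(Lq)\}^{1/2}$, which diverges. It does not say how to find the minimizer, how close distinct parameters may be, or whether dependence between sources helps to learn the partition.

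Other work answers parts of these questions. \citet{DW} and \citet{CM} obtain oracle results for clustered multitask learning, but neither use dependence between tasks nor identify the critical separation. Sharp thresholds for independent Gaussian observations are due to \citet{CY} and \citet{Ndaoud}. \citet{LY} allow dependent Gaussian noise and find sharp thresholds for the maximum likelihood estimator in particular covariance families; that estimator uses the covariance and is a combinatorial search. The efficient methods we know to be sharp under dependence, which concern related problems, need additional structure. The Gram matrix is sparse in \citet{JZZ}, sparse after linear filtering in \citet{KJF}, and generated by independent Gaussian entries in \citet{Papa}.

We show that no such structure is needed. For every well-conditioned dependence, a polynomial-time procedure attains the oracle property at a threshold set by the joint Godambe information. Below that threshold every method fails, even one that is given the covariance and the distinct parameter values. The difficulty is that, near the threshold, classifying each source separately can make polynomially many errors. Many weak correlations can transmit these errors to other sources, and the new errors can then support one another. We remove such groups of errors with a spectral filter, and prove that each round of filtering and local refitting halves the number of errors.

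Section \ref{sec:method} sets up the problem and Section \ref{sec:theory} states the results. Section \ref{sec:alg} gives the algorithm, and Section \ref{sec:ex} evaluates the threshold in examples. Section \ref{sec:disc} discusses limitations. All proofs are in the Appendices.

\section{Integrative Analysis of Dependent Data Sources}
\label{sec:method}

\subsection{Notation and Setup}

The letters $a,l$ denote sources $(j,k)$, and $k$ denotes a study. Study $k$ has $n_k$ independent and identically distributed participants, and $n=\min_k n_k$. For $x\in\mathbb{R}^{Lq}$, write $x_a\in\mathbb{R}^q$ for the block of source $a$ and $x_k$ for the subvector of study $k$. Let $\|\cdot\|$ be the Euclidean or operator norm, $\|x\|_\infty=\max_a\|x_a\|$, and $|x|_0$ the number of nonzero blocks.

There is an unknown partition $\cP=\{\cP_g\}_{g=1}^G$ of the sources, with distinct vectors $\theta_{10},\dots,\theta_{G0}$, such that the true parameter $\beta_0$ has $\beta_{a0}=\theta_{g0}$ for $a\in\cP_g$. Put
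\[
\Pmin=\min_g|\cP_g|,\qquad \Delta=\min\Big\{1,\ \min_{g\ne g'}\|\theta_{g0}-\theta_{g'0}\|\Big\},
\]
with $\Delta=1$ if $G=1$.

\subsection{Data Source Estimating Functions}

The outcome $y_{i,a}$ of participant $i$ has mean $\mu_{i,a}(\beta_a)$ under a generalized linear model. The QIF estimating function $\psi_{i,a}(\beta_a)$ stacks the vectors
$\dot\mu_{i,a}^\top D_{i,a}^{-1/2}B_tD_{i,a}^{-1/2}(y_{i,a}-\mu_{i,a})$
over known basis matrices $B_t$, where $D_{i,a}$ holds the marginal variances. Let $\psi_{i,k}$ stack these functions over the sources of study $k$, and let $\Psi_a$ and $\Psi_k$ be the sample means. Define
\[
S_a(\beta_a)=-\nabla E\psi_{i,a}(\beta_a),\qquad v_k(\beta_k)=\operatorname{Var}\psi_{i,k}(\beta_k),
\]
and let $S_k$ be block diagonal with blocks $S_a$. The joint Godambe information $\cI$ is block diagonal over studies, with blocks $\cI_k=n_kS_k^\top v_k^{-1}S_k$ evaluated at $\beta_0$.

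\subsection{Joint Estimation}

With $V_k=n_k^{-1}\sum_i\psi_{i,k}\psi_{i,k}^\top$, the objective of \citet{Hector} is
\begin{equation}\label{eq:Q}
Q_N(\beta;\lambda)=f(\beta)+\sum_{\{a,l\}}p_\delta(\|\beta_a-\beta_l\|_1;\lambda),\qquad
f(\beta)=\frac12\sum_k\frac{n_k}{N}\Psi_k^\top V_k^{-1}\Psi_k .
\end{equation}
Here $p_\delta(t;\lambda)=\lambda\int_0^t\{1-x/(\delta\lambda)\}_+\,dx$ is the penalty of \citet{Zhang}, with $\delta>1$ fixed. The oracle estimator $\wh\beta_{oracle}$ minimizes $f$ over vectors that are constant on the sets of $\cP$, with a fixed rule for ties. Our estimator $\wh\beta$ is defined in the same way, on all the data, from an estimated partition $\wh\cP$.

We compute $\wh\cP$ from a one-step summary, in the spirit of \citet{HS}. Fix $\eps\in(0,1)$ and split study $k$ into two folds of size $\lfloor\eps n_k/8\rfloor$ and a third fold holding the remaining $n_k'$ participants. The first fold gives source-wise estimates $\wt\beta_a$, for example by QIF, and empirical sensitivities $\wt S_a$. The second gives the sample covariance $\wt V_k$ of $\psi_{i,k}(\wt\beta_k)$. The third gives the sample mean $\bar\psi_k$ of $\psi_{i,k}(\wt\beta_k)$. Set
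\begin{equation}\label{eq:Z}
\wh\cI_k=n_k'\wt S_k^\top\wt V_k^{-1}\wt S_k,\qquad
H_k=n_k'\wh\cI_k^{-1}\wt S_k^\top\wt V_k^{-1},\qquad
Z_k=\wt\beta_k+H_k\bar\psi_k .
\end{equation}
The algorithm in Section \ref{sec:alg} uses only $Z$ and the block diagonal matrix $\wh\cI$.

\section{Asymptotic Properties}
\label{sec:theory}

We let $n\to\infty$ with $q$ and a constant $\kappa\ge1$ fixed. Everything else may vary with $n$. Let $\cB=\{\beta:\max_k\|\beta_k-\beta_{k0}\|\le1/\kappa\}$.

\begin{enumerate}[label=(C.\arabic*)]
\item We have $n_k\le\kappa n$, $\dim\psi_{i,a}\le\kappa$ and $E\psi_{i,a}(\beta_{a0})=0$. At $\beta_0$, the singular values of $S_a$ and $v_k$ lie in $[1/\kappa,\kappa]$. Both are $\kappa$-Lipschitz in their arguments on $\cB$.
\item For $\beta\in\cB$ and unit vectors $x$, $E\exp[\,|x^\top\{\psi_{i,k}(\beta_k)-E\psi_{i,k}(\beta_k)\}|/\kappa]\le2$.
\item We have $J\log^3(nL)=o(n)$ and
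\[
\max_a\big\{\|\wt\beta_a-\beta_{a0}\|+\|\wt S_a-S_a(\beta_{a0})\|\big\}=O_p\big(\sqrt{\log(nL)/n}\big).
\]
\end{enumerate}

Condition (C.1) restricts the covariance between sources at $\beta_0$ only through its eigenvalues. It places the eigenvalues of $\cI/n$ in $[\kappa^{-3},\kappa^4]$. Condition (C.2) asks for sub-exponential tails, so it allows count outcomes. The rate in (C.3) is the usual uniform rate for $L$ regular problems of fixed dimension. The bound on $J$ is within logarithmic factors of what is needed to invert $V_k$ in \eqref{eq:Q}.

Let $\cA_m$ be the set of $d\in\mathbb{R}^{Lq}$ with $1\le|d|_0\le m$ whose blocks all have the form $\theta_{g0}-\theta_{g'0}$. These vectors describe the ways of moving at most $m$ sources between partition sets. The threshold is expressed through
\[
\Xi_m(t)=\sum_{d\in\cA_m}\exp\big(-t\,d^\top\cI d/8\big).
\]
Our main result follows. The algorithm has one tuning sequence, $\omega$.

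\begin{theorem}\label{thm:main}
Suppose (C.1)--(C.3) hold and
\begin{gather}
\Xi_m(1-\eps)\to0\quad\text{for every fixed }m,\label{eq:sep}\\
\min\{\log(eL),\,L/\Pmin\}=o(n\Delta^2).\label{eq:size}
\end{gather}
Let $\log(eL/\Pmin)\ll\omega\ll n\Delta^2$. Then the algorithm in Section \ref{sec:alg} computes $\wh\cP$ from $(Z,\wh\cI)$ in time polynomial in $L$, and
\[
P\big(\wh\cP=\cP\ \text{ and }\ \wh\beta=\wh\beta_{oracle}\big)\to1 .
\]
\end{theorem}

A valid $\omega$ exists by \eqref{eq:size}. If $n\Delta^2\gg\log(eL)$, then \eqref{eq:sep} and \eqref{eq:size} hold for every partition, from $G=1$ to $G=L$, because $|\cA_m|\le(LG^2)^m$. In the critical regime $n\Delta^2\asymp\log L\to\infty$, condition \eqref{eq:size} reads $\Pmin\gg L/\log L$, so $G$ may still diverge. There one can take $\omega=\sqrt{\log L}$.

Next we show that $\wh\beta$ is a local minimizer of the kind whose existence \citet{Hector} asserts. This needs regularity of the sample objective.

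\begin{enumerate}[label=(C.\arabic*),start=4]
\item With probability tending to one, $\wh\beta_{oracle}$ is interior to $\cB$ and the following hold on $\cB$ for all $a$ and $k$. The $\psi_{i,a}$ are continuously differentiable with $n_k^{-1}\sum_i\|\nabla\psi_{i,a}\|^2\le\kappa$. The eigenvalues of $V_k$ lie in $[1/\kappa,\kappa]$. Finally, $\|\Psi_a(\beta_a)-\Psi_a(\beta_{a0})\|\ge\|\beta_a-\beta_{a0}\|/\kappa$.
\end{enumerate}

\begin{theorem}\label{thm:local}
Suppose the conditions of Theorem \ref{thm:main} and (C.4) hold, and $L/\Pmin=o(n\Delta^2)$. Let $\lambda_0\gg\sqrt{L/n}\,/(K\Pmin)$. With probability tending to one, $\wh\beta$ is a local minimizer of $Q_N(\cdot\,;\lambda)$ for all $\lambda\in[\lambda_0,\Delta/(2\delta)]$ simultaneously. The same holds for $\wh\lambda=\wh\Delta/(3\delta)$, where $\wh\Delta$ is the analogue of $\Delta$ for the distinct blocks of $\wh\beta$.
\end{theorem}

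The condition $Lq=O(\Pmin)$ of \citet{Hector} implies our conditions on $\Pmin$ whenever $n\Delta^2\to\infty$. The tuning parameter may now tend to zero and depend on the data. Our last theorem shows that \eqref{eq:sep} cannot be relaxed for any well-conditioned information matrix.

\begin{theorem}\label{thm:lower}
Let $G\ge2$ be fixed, $L\to\infty$, and let $\cI$ be any block diagonal matrix with the eigenvalues of $\cI/n$ in $[\kappa^{-3},\kappa^4]$. Consider the model $y_{i,k}\sim N(\beta_{k0},n_k\cI_k^{-1})$ with $\psi_{i,a}=y_{i,a}-\beta_a$, whose information is $\cI$. Draw the blocks $\beta_{a0}$ independently and uniformly from $\{\theta_{10},\dots,\theta_{G0}\}$. If $\liminf\Xi_m(1+\eps)>0$ for some fixed $m$ and $\eps>0$, then every estimator of $\cP$ is correct with probability tending to zero, even if it uses $\cI$ and $\theta_{10},\dots,\theta_{G0}$.
\end{theorem}

These random partitions have $\Pmin\ge L/(2G)$ with probability tending to one, so the failure occurs for balanced partitions. Changing $t$ in $\Xi_m(t)$ amounts to multiplying all sample sizes by $t$. Theorems \ref{thm:main} and \ref{thm:lower} therefore determine the required sample size up to a factor arbitrarily close to one. At that precision there is no cost for computation, for non-Gaussian outcomes, or for not knowing the dependence.

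We can also compare with independent sources. Let $\cI_a^\circ=n_kS_a^\top(\operatorname{Var}\psi_{i,a})^{-1}S_a$, at $\beta_0$, be the information in source $a$ alone.

\begin{corollary}\label{cor}
Suppose (C.1) holds, $G$ is bounded and $\eps<1/2$. Then \eqref{eq:sep} holds if
\[
\sum_a\sum_{g\ne g'}\exp\big\{-(1-2\eps)(\theta_{g0}-\theta_{g'0})^\top\cI_a^\circ(\theta_{g0}-\theta_{g'0})/8\big\}\to0 .
\]
\end{corollary}

For independent sources this sum is of the order of $\Xi_1(1-2\eps)$. Thus dependence never raises the threshold.

\section{Implementation}
\label{sec:alg}

The constants $R,m_0,r,\tau,\eta$ below depend only on $(q,\kappa,\eps)$. They are specified in Appendices \ref{app:pilot} and \ref{app:main}.

\subsection{The Pilot Partition}

Let $h=R\sqrt{\omega/n}$. As in density-based clustering \citep{Ester}, call $Z_a$ dense if more than $Le^{-\omega}$ sources $l$ have $\|Z_l-Z_a\|\le2h$. The pilot centres are a maximal collection of dense points that are pairwise more than $6h$ apart.

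Let $z_a^0$ be the label of the pilot centre nearest to $Z_a$. The \emph{list} of source $a$ consists of $z_a^0$ and the labels of all pilot centres within $R\sqrt{\log(eL)/n}$ of $Z_a$. A \emph{labeling} $z$ gives each source a label from its list.

\subsection{Filtered Local Fusion}

Put $\Omega=\wh\cI/\|\wh\cI\|$ and $\nu=\{\log(eL)\}^{-6}$. Join distinct sources $a,l$ in a graph $\Gamma$ if $\|\Omega_{al}\|>\tau$, and in a graph $\Gamma^+$ if $\|\Omega_{al}\|>\nu$. These are graphs of strong dependence in the sense of \citet{JZZ}. Let $\cN(a)$ be the $\Gamma$-ball of radius $r$ about $a$, and $\cN(A)=\bigcup_{a\in A}\cN(a)$. Let $W$ retain the off-diagonal blocks of $\Omega$ with norm at most $\nu$, and be zero elsewhere. The blocks of $W$ are small, but its operator norm need not be.

Given centres $\wh\theta_g$, write $\wh\theta_z=(\wh\theta_{z_a})_a$ and
\[
F(z)=(Z-\wh\theta_z)^\top\Omega(Z-\wh\theta_z).
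\]
Minimizing $F$ exactly includes the maximum cut problem as a special case. We use instead a parallel block version of iterated conditional modes \citep{Besag}. For each $a$, minimize $F$ over the labelings that agree with $z$ outside $\cN(a)$, and let $T(z)_a$ be the label of $a$ in a minimizer.

Start from $z=z^0$ and repeat the following round $\lceil\log_2L\rceil+1$ times.
\begin{enumerate}
\item Let $\wh\theta_g$ be the mean of the $Z_a$ with $z_a=g$, or the pilot centre if there are none. Keep these centres for the whole round.
\item Let $D=\{a:z_a\ne z_a^0\}$. Let $D_1$ consist of those $a\in D$ whose $\Gamma^+$-ball of radius $2r+2$ contains at most $m_0$ members of $D$.
\item With $X=\cN(D_1)$, find a feasible point, with value within $\eta$ of the optimum, of the semidefinite program
\[
\min_{w\ge0}\ \sum_{l\in X}w_l\quad\text{subject to}\quad\pm W_{XX}\preceq\eta I+\operatorname{blockdiag}(w_lI_q)_{l\in X}.
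\]
Let $D_2=\{a\in D_1:w_l\le\eta\text{ for all }l\in\cN(a)\}$.
\item Let $z^{(1)}$ equal $z$ on $D_2$ and $z^0$ elsewhere. Let $z^{(2)}$ equal $T(z^{(1)})$ on $D_2$ and $z^0$ elsewhere.
\item Replace $z$ by $T(z^{(2)})$.
\end{enumerate}
The sets of $\wh\cP$ are the final label classes.

Steps 2 and 3 discard earlier corrections that could support one another, Step 4 rechecks the rest, and Step 5 makes new corrections. Step 3 borrows the idea of spectral filtering from robust estimation \citep{DKK}.

Since $\|\Omega\|=1$, we have $\sum_l\|\Omega_{al}\|^2\le q$. Hence $|\cN(a)|\le\bar m:=\lceil1+q/\tau^2\rceil^r$, and $T$ needs at most $L^{\bar m+1}$ evaluations of $F$. The semidefinite program is solved only to fixed accuracy. The running time is therefore polynomial in $L$.

\section{Examples}
\label{sec:ex}

Take $q=1$, $G=2$, $K$ fixed, $J\to\infty$, $\cI_k=n\Sigma^{-1}$ and $n\Delta^2=c\log L$, with balanced partition sets. For fixed $|\rho|<1$, Theorem \ref{thm:main} applies if $c>c^*$ and Theorem \ref{thm:lower} applies if $c<c^*$, where $c^*$ is as follows (see Appendix \ref{app:lower}).

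\begin{center}
\begin{tabular}{ll}
\toprule
Dependence between sources & $c^*$\\
\midrule
Independence, $\Sigma=I$ & $8$\\
AR(1), $\Sigma_{jj'}=\rho^{|j-j'|}$ & $8(1-\rho^2)/(1+\rho^2)$\\
Independent pairs with correlation $\rho$ & $8\max\{1-\rho^2,(1+|\rho|)/2\}$\\
Dense, $\Sigma=I+\rho O$ & $8(1-\rho^2)$\\
\bottomrule
\end{tabular}
\end{center}

In the last row, $O$ is a symmetric orthogonal matrix with entries $\pm J^{-1/2}$. All four rows have marginal variances $1+o(1)$. A guarantee that uses only marginal distributions must cover independence, and so needs $c\ge8$. Under AR(1) dependence with $\rho=0.9$, about $11\%$ of that sample size suffices asymptotically. For paired sources the gain is largest at $|\rho|=1/2$, beyond which the likeliest error moves both sources together. In the dense example every pairwise correlation vanishes, yet the gain is unbounded as $|\rho|\to1$. \citet{HJ} found a similar benefit of correlation in signal detection.

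\section{Discussion}
\label{sec:disc}

Dependence between data sources lowers the separation needed to learn their homogeneity structure, and the whole gain is available in polynomial time. Since $\wh\beta=\wh\beta_{oracle}$ with probability tending to one, any limit law for the oracle estimator also holds for $\wh\beta$.

Our regularity conditions are not claimed to follow from those of \citet{Hector}. In particular, we impose the tail condition (C.2), and we keep $q$ fixed even when $G=1$. The algorithm needs a bound $\kappa$, and the constants from our proof are far too conservative for direct use. We make no claim about finite-sample performance or about the alternating direction algorithm of that paper. The sharp threshold remains open for much smaller partition sets and for $J$ of order $n$, as does efficient recovery under ill-conditioned dependence.

\appendix
\section{Appendices}

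The letters $c,C$ denote positive constants that do not depend on $n$.

\subsection{The summary statistic}

\begin{lemma}\label{lem:Z}
Under (C.1)--(C.3), there is an event determined by the first two folds, with probability tending to one, on which the following hold conditionally on those folds. First,
\begin{equation}\label{eq:info}
\{1-\eps/4-o(1)\}\cI\preceq\wh\cI\preceq\{1+o(1)\}\cI .
\end{equation}
Second, $Z=\beta_0+b+\xi$, where $b$ is fixed, $\max_k\|b_k\|=o(n^{-1/2})$, $E\xi=0$, and
\begin{equation}\label{eq:mgf}
\log Ee^{t^\top\xi}\le\tfrac12\big\{1+o(1)+C\max_k\|t_k\|/n\big\}\,t^\top\wh\cI^{-1}t
\quad\text{if }\max_k\|t_k\|\le cn .
\end{equation}
The $o(\cdot)$ terms are deterministic, and $c,C$ depend only on $\kappa$.
\end{lemma}

\begin{proof}
By (C.3), $\max_k\|\wt\beta_k-\beta_{k0}\|=o_p(1)$. Condition on the first fold and centre the vectors $\psi_{i,k}(\wt\beta_k)$ of the second. By (C.2), with probability tending to one all their coordinates are at most $C\log(nL)$ in absolute value. Replacing a vector by zero when this bound fails changes its second moment matrix by $o(1)$ in norm, by (C.2) and Cauchy--Schwarz.

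The truncated vectors have squared norm at most $CJ\log^2(nL)$. For fixed $y\in(0,1)$, the matrix Bernstein inequality \citep[Theorem 6.1.1]{Tropp15} bounds the probability that some study has a second moment error above $y$ by
\[
CL\exp[-cny^2/\{J\log^2(nL)\}]\to0 .
\]
The sample means have squared norm $O_p\{J\log(nL)/n\}$ uniformly in $k$. Hence $\max_k\|\wt V_k-v_k(\wt\beta_k)\|=o_p(1)$. With (C.1) and (C.3), this gives \eqref{eq:info} and $\|H_k\|\le C$.

Since $H_k\wt S_k=I$, the conditional bias is
$b_k=H_k\{E\psi_{i,k}(\wt\beta_k)+\wt S_k(\wt\beta_k-\beta_{k0})\}$.
By Taylor expansion, each source block in braces is $O_p\{\log(nL)/n\}$ uniformly. So $\max_k\|b_k\|=O_p\{\sqrt J\log(nL)/n\}=o_p(n^{-1/2})$.

A centred variable $Y$ with $Ee^{|Y|/\kappa}\le2$ and variance $\sigma^2\ge1/(2\kappa)$ satisfies $\log Ee^{yY}\le y^2\sigma^2(1+C|y|)/2$ for $|y|\le1/(2\kappa)$. Apply this to each participant of the third fold, with $y=\|H_k^\top t_k\|/n_k'$. Then \eqref{eq:mgf} follows from $H_kv_k(\wt\beta_k)H_k^\top/n_k'\preceq\{1+o(1)\}\wh\cI_k^{-1}$.
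\end{proof}

Through Appendix \ref{app:main} we condition on this event. Thus $\Omega$, $W$ and both graphs are nonrandom, and the eigenvalues of $\Omega$ lie in $[1/(2\kappa^7),1]$.

\subsection{The pilot partition}
\label{app:pilot}

By \eqref{eq:mgf}, $P(x^\top\xi>y)\le e^{-cny^2}$ for $\|x\|\le1$ and $0\le y\le1$. Choose $R=R(q,\kappa)$ so that
\begin{equation}\label{eq:tail}
P\big(\|Z_a-\beta_{a0}\|>\tfrac12R\sqrt{y/n}\big)\le2qe^{-2y}\quad\text{for }1\le y=o(n).
\end{equation}
Take $y=\omega$. By Markov's inequality, with probability tending to one at most $Le^{-\omega}=o(\Pmin)$ sources have $\|Z_a-\beta_{a0}\|>h$. Every other source is then dense, and every dense point lies within $3h$ of some $\theta_{g0}$. As $h=o(\Delta)$, there are exactly $G$ pilot centres, one within $3h$ of each $\theta_{g0}$. Number them accordingly, and let $z^*$ denote the true labels.

Put $\Lambda=n\Delta^2$, which diverges by \eqref{eq:size}. By passing to subsequences, we may assume that $\Lambda/\log(eL)$ either diverges or is bounded. If it diverges, \eqref{eq:tail} gives $\|Z-\beta_0\|_\infty=o_p(\Delta)$. With probability tending to one every list is then $\{z_a^*\}$, and Theorem \ref{thm:main} follows.

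It remains to treat $\Lambda=O\{\log(eL)\}$. Then $L\to\infty$, $J\Delta^2\to0$, $G\ge2$, and $\Delta$ is the smallest gap. From \eqref{eq:sep}, \eqref{eq:size} and $\Xi_1(1-\eps)\ge Le^{-\kappa^4\Lambda/8}$ we obtain
\begin{equation}\label{eq:crit}
\Lambda\ge8\kappa^{-4}\log L\ \text{ eventually},\qquad G\le L/\Pmin=o(\Lambda).
\end{equation}

\subsection{Weak dependence on a random set of sources}

Suppose every $\Gamma^+$-ball of radius one has at most $t$ members of a set $A$, and $x$ is supported on $A$. Cauchy--Schwarz gives $\|\{(\Omega-W)x\}_l\|^2\le t\sum_a\|\Omega_{la}\|^2\|x_a\|^2$. Summing over $l$,
\begin{equation}\label{eq:tame}
\|Wx\|\le(1+\sqrt{qt})\|x\| .
\end{equation}
The degrees of $\Gamma^+$ are at most $q/\nu^2$, so in particular $\|W\|\le3q/\nu$.

Call a random set $Y$ of sources \emph{$\alpha$-spread} if $P(A\subset Y)\le L^{-\alpha|A|}$ for every $A$. The first claim in (c) below resembles the random paving theorem of Bourgain and Tzafriri \citep[see][]{Tropp08}, but does not require independent sampling. The proof combines Maurey's sampling argument \citep{Pisier} with a count of fingerprints as in \citet{KW}.

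\begin{lemma}\label{lem:spread}
Let $Y$ be $\alpha$-spread, with $\alpha>0$ fixed and $L\to\infty$. With probability tending to one the following hold, with $C=C(q,\alpha)$.
\begin{enumerate}[label=(\alph*)]
\item Every $\Gamma^+$-ball of a given fixed radius has at most $4/\alpha$ members of $Y$.
\item If $A\subset Y$, $B$ is any set with $|B|\le|A|$, and $x,y$ are supported on $A,B$ with $\|x\|_\infty,\|y\|_\infty\le1$, then $|x^\top Wy|\le C\sqrt{\nu|A||B|}$.
\item We have $\|W_{YY}\|=o(1)$. For fixed $M,\gamma>0$ and every $x$ supported on $Y$ with $\|x\|_\infty\le M$, at most $C(M/\gamma)^2\nu|x|_0$ sources $l$ have $\|(Wx)_l\|>\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
For fixed weights $w_a\in[0,1]$, expanding the product gives
\[
E\prod_a\big\{1+(L^{\alpha w_a/2}-1)1_{a\in Y}\big\}\le\prod_a(1+L^{-\alpha/2}w_a).
\]
Hence
\begin{equation}\label{eq:chern}
P\Big(\sum_{a\in Y}w_a\ge t\Big)\le L^{-\alpha t/2}\exp\Big(L^{-\alpha/2}\sum_aw_a\Big).
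\end{equation}
Balls of fixed radius have size polynomial in $\log L$. Taking $t=4/\alpha$ and a union bound proves (a). The same argument with $w_a=\|W_{al}\|^2/\nu^2$ gives
\begin{equation}\label{eq:col}
\sum_{a\in Y}\|W_{al}\|^2\le4\nu^2/\alpha\quad\text{for all }l .
\end{equation}

Let $i\ge1$, and let $y'$ have entries in $\{0,\pm1\}$ and $|y'|_0\le i$. Let $\mathcal K(y',i)$ be the $\min(L,\lceil i\nu^{-5}\rceil)$ sources with the largest $\|(Wy')_l\|$, with ties broken in a fixed order. There are at most $(3^qL)^i$ choices of $y'$. By \eqref{eq:chern}, outside an event of probability at most $\sum_{i\ge1}(3^qL)^iL^{-2i}2^i\to0$,
\begin{equation}\label{eq:cont}
|\mathcal K(y',i)\cap Y|\le4i/\alpha\quad\text{for all }i\text{ and }y' .
\end{equation}
Fix a realization of $Y$ satisfying (a), \eqref{eq:col} and \eqref{eq:cont}.

For (b), linearity in $y$ lets us assume that its entries on $B$ are $\pm1$. Form $y'$ by keeping each block of $y$ independently with probability $\nu$. Then $E|y'|_0=\nu|B|$, and \eqref{eq:col} gives
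\[
E\sum_{a\in Y}\|\{W(y-y'/\nu)\}_a\|^2\le4q\nu|B|/\alpha .
\]
By Markov's inequality, some outcome $y'$ makes both quantities at most three times these bounds. For this $y'$ and any restriction $x'$ of $x$ to a subset of $A$,
\begin{equation}\label{eq:maurey}
|x'^\top W(y-y'/\nu)|\le C\sqrt{\nu|A||B|}.
\end{equation}
Put $i=\lfloor3\nu|A|\rfloor$, so that $|y'|_0\le i$. If $i=0$, then $y'=0$ and we are done. Otherwise $i\ge\nu|A|$. Split $x=x^{in}+x^{out}$ into its parts on and off $\mathcal K(y',i)$. By (a), \eqref{eq:tame} and \eqref{eq:cont},
\[
|y^\top Wx^{in}|\le C\sqrt{i|B|}\le C\sqrt{\nu|A||B|}.
\]
For $l\notin\mathcal K(y',i)$,
\[
\frac{\|(Wy')_l\|}{\nu}\le\frac{\|W\|\,\|y'\|}{\nu\sqrt{i\nu^{-5}}}
\le\frac{(3q/\nu)\sqrt{3q\nu|B|}}{\nu\sqrt{\nu^{-4}|A|}}=C\sqrt{\nu|B|/|A|}.
\]
Summing over the support of $x^{out}$, and using \eqref{eq:maurey} with $x'=x^{out}$, proves (b).

For (c), order the blocks of a unit vector supported on $Y$ by decreasing norm. The piece with ranks $2^t,\dots,2^{t+1}-1$ has at most $2^t$ blocks, each of norm at most $2^{-t/2}$. Apply (b) to each pair of pieces, with the larger support as $A$. This gives $\|W_{YY}\|\le C\sqrt\nu\,(1+\log_2L)^2=o(1)$.

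Finally, let $x\ne0$ have support $A\subset Y$, and suppose that $p$ sources have $\|(Wx)_l\|>\gamma$. Let $B$ consist of $\min(p,|A|)$ of them, and put $y_l=(Wx)_l/\|(Wx)_l\|$ on $B$. By (b), $\gamma|B|\le CM\sqrt{\nu|A||B|}$. So $|B|\le C(M/\gamma)^2\nu|A|<|A|$ for large $L$, and hence $p=|B|$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}

We work in the regime \eqref{eq:crit}. Divide $Z$, $\xi$, $b$ and all parameters by $\Delta$, so that the smallest gap is one. Then $\max_k\|b_k\|^2=o(1/\Lambda)$. Since $J\Delta^2\to0$, \eqref{eq:mgf} gives
\begin{equation}\label{eq:mgf2}
Ee^{\Lambda x^\top\xi}\le e^{C\Lambda\|x\|^2}\quad\text{whenever }\|x\|_\infty\le1 .
\end{equation}
We first collect four events, each with probability tending to one.

\paragraph{Lists.} By \eqref{eq:tail} with $y=\log(eL)$, every list contains the true label. By \eqref{eq:crit}, all pilot centres on the list of $a$ are within $R\kappa^2/2$ of $Z_a$. Put $M=R\kappa^2+1$. For any centres within $o(1)$ of the true ones, $M$ bounds the distance between two centres on a list, and between $Z_a$ and a centre on its list. The tail bound preceding \eqref{eq:tail} also gives $\|\Omega\xi\|_\infty\le C$.

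\paragraph{Set means.} Let $\Pi$ be the orthogonal projection that averages blocks within each $\cP_g$. Then $Z-\Pi Z=\xi+\zeta$, where $\zeta=b-\Pi b-\Pi\xi$. By \eqref{eq:crit} and \eqref{eq:mgf2},
\[
E\|\Pi\xi\|^2\le CGq/\Lambda\to0,\qquad
\|(\Pi b)_k\|^2\le\frac{J\|b\|^2}{\Pmin}\le\frac{L\max_{k'}\|b_{k'}\|^2}{\Pmin}\to0 .
\]
As $\Omega$ is block diagonal over studies, we may assume $\|\Omega\zeta\|_\infty=o(1)$ and $\|\Pi Z-\beta_0\|_\infty=o(1)$.

\paragraph{Pilot errors.} The label $z_a^0$ is correct outside $U=\{a:\|\xi_a\|>1/4\}$. If $A\subset U$, each block of $\xi$ in $A$ has a signed coordinate above $1/(4\sqrt q)$. Take a union bound over the choices of these coordinates, and apply \eqref{eq:mgf2} to a small multiple of their signed indicator. This gives $P(A\subset U)\le(2qe^{-c\Lambda})^{|A|}$. By \eqref{eq:crit}, $U$ is $\alpha$-spread for large $n$, with $\alpha=\alpha(q,\kappa)>0$. We can now fix the constants, in this order:
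\begin{gather*}
m_0=\lceil4/\alpha\rceil,\quad c_0=\frac{\eps}{32\kappa^7},\quad c_1=\frac{c_0}{16M},\quad m_1=\frac{32M^4m_0}{c_0^2},\quad r=\lceil m_1\rceil+1,\\
\tau=\frac{c_0}{8M^2(m_1+2m_0)},\quad C_1=1+\sqrt{qm_0\bar m},\quad\eta=\frac{c_1^2}{16\bar mC_1M^2}.
\end{gather*}
For large $n$ we have $\nu<\tau$, so $\Gamma\subset\Gamma^+$.

Let $\bar U=\cN(U)$. If $A\subset\bar U$, then $U$ contains at least $|A|/\bar m$ members of $\cN(A)$. This has probability at most $2^{\bar m|A|}L^{-\alpha|A|/\bar m}$, so $\bar U$ is $\alpha/(2\bar m)$-spread for large $n$. We may therefore assume Lemma \ref{lem:spread}(c) for $\bar U$, and Lemma \ref{lem:spread}(a) for $U$ with radius $2r+2$. By Markov's inequality we may also assume $|U|\le L^{1-\alpha/2}$, and this bound is $o(\Pmin)$.

\paragraph{Margin.} In the original units, let $d\in\cA_{\bar m}$ with $\|d\|_\infty\le M\Delta$. Apply \eqref{eq:mgf} with $t=(1-\eps/8)\wh\cI d/2$, which has norm $o(n)$. By \eqref{eq:info},
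\begin{align*}
P\big\{2d^\top\Omega\xi>(1-\eps/8)d^\top\Omega d\big\}
&\le\exp\big[-\{1-o(1)\}(1-\eps/8)^2d^\top\wh\cI d/8\big]\\
&\le\exp\{-(1-\eps)d^\top\cI d/8\}.
\end{align*}
By \eqref{eq:sep}, we may assume that none of these events occurs. In the rescaled units, every such $d$ then satisfies $d^\top\Omega d-2d^\top\Omega\xi\ge(\eps/8)d^\top\Omega d\ge2c_0|d|_0$.

\medskip
The rest of the proof is deterministic. Consider a round that starts from a labeling $z$ with $s\le L^{1-\alpha/2}$ errors. All $o(\cdot)$ and $O(\cdot)$ terms below are uniform in $z$, and terms $o(s)$ and $O(s)$ vanish when $s=0$.

Let $s_g$ be the size of the symmetric difference between $\cP_g$ and $\{a:z_a=g\}$. Then $s_g\le s$ and $\sum_gs_g=2s$. The centre $\wh\theta_g$ differs from the mean of $Z$ over $\cP_g$ by at most $2Ms_g/|\cP_g|$. Hence $\max_g\|\wh\theta_g-\theta_{g0}\|=o(1)$, and $u=\Pi Z-\wh\theta_{z^*}$ satisfies
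\begin{equation}\label{eq:u}
\|u\|^2\le8M^2s^2/\Pmin=o(s).
\end{equation}
The \emph{error vector} of any labeling $z'$ is $d=\wh\theta_{z'}-\wh\theta_{z^*}$. It is supported exactly on the errors of $z'$, has $\|d\|_\infty\le M$, and satisfies $Z-\wh\theta_{z'}=\xi+\zeta+u-d$. Its blocks are within $o(1)$ of differences of true centres. The margin event, together with $\|\Omega\xi\|_\infty\le C$ and $\|\Omega\zeta\|_\infty=o(1)$, therefore gives
\begin{equation}\label{eq:margin}
d^\top\Omega d-2d^\top\Omega(\xi+\zeta)\ge c_0|d|_0\quad\text{for every error vector with }|d|_0\le\bar m .
\end{equation}
Let $\cN^+(a)$ be the $\Gamma^+$-ball of radius $r+1$ about $a$.

\begin{lemma}\label{lem:T}
Let $z'$ have error vector $d$. Suppose $z'$ has at most $2m_0$ errors in $\cN^+(a)$, and $\|(Wd-\Omega u)_l\|\le c_1$ for all $l\in\cN(a)$. Then $T(z')_a=z_a^*$.
\end{lemma}

\begin{proof}
Let $d^{near}$ be the part of $d$ on $\cN^+(a)\setminus\cN(a)$, and $d^{far}$ the part outside $\cN^+(a)$. On $\cN(a)$ we have $\Omega d^{far}=Wd^{far}$, so there
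\[
\Omega(d^{near}+d^{far}-u)=\Omega d^{near}+\chi,\qquad\chi=Wd-\Omega u-W(d-d^{far}).
\]
Also $\|\chi_l\|\le c_1+2m_0M\nu\le2c_1$ on $\cN(a)$. As a function of the error vector $e$ on $\cN(a)$, the criterion defining $T(z')_a$ equals a constant plus
\[
\Phi(e)+2e^\top\Omega d^{near},\qquad\Phi(e)=e^\top\Omega e-2e^\top\Omega(\xi+\zeta)+2e^\top\chi .
\]
By \eqref{eq:margin} and the choice of $c_1$, $\Phi(e)\ge c_0|e|_0/2$.

Let $e$ be a minimizer. Comparison with $e=0$ gives $c_0|e|_0/2\le2M^2\sqrt{2m_0|e|_0}$, so $|e|_0\le m_1<r$. Hence, for some $t\in\{1,\dots,r\}$, $e$ vanishes at all sources at $\Gamma$-distance $t$ from $a$. Write $e=e'+e''$, where $e'$ is the part at distance less than $t$. No edge of $\Gamma$ joins the support of $e'$ to that of $e''+d^{near}$. Replacing $e$ by $e''$ therefore lowers the criterion by
\[
\Phi(e')+2e'^\top\Omega(e''+d^{near})\ge|e'|_0\{c_0/2-2M^2\tau(m_1+2m_0)\}=c_0|e'|_0/4 .
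\]
Minimality forces $e'=0$, and in particular $e_a=0$.
\end{proof}

\begin{lemma}\label{lem:half}
For large $n$, the round ends with at most $s/2$ errors.
\end{lemma}

\begin{proof}
\emph{Step 2 discards $O(s)$ sources.} Every member of $D\setminus U$ is an error of $z$, so $|D\setminus U|\le s$. A $\Gamma^+$-ball of radius $2r+2$ has at most $m_0$ members of $U$. So each member of $D\setminus D_1$ has a member of $D\setminus U$ in its ball, and each member of $D\setminus U$ lies in the balls of at most $m_0$ members of $U$. Thus $|D\setminus D_1|\le(m_0+1)s$.

By construction, every $\cN^+(a)$ has at most $m_0$ members of $D_1$. So every $\Gamma^+$-ball of radius one has at most $m_0\bar m$ members of $X$. By \eqref{eq:tame},
\begin{equation}\label{eq:C1}
\|Wx\|\le C_1\|x\|\quad\text{for $x$ supported on $X$}.
\end{equation}

\emph{Step 3 discards $O(s)$ sources.} The set $X\setminus\bar U\subset\cN(D\setminus U)$ has at most $\bar ms$ members. Split a vector on $X$ as $x=x'+x''$, with $x'$ on $X\cap\bar U$ and $x''$ on $X\setminus\bar U$. Lemma \ref{lem:spread}(c) and \eqref{eq:C1} give
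\begin{align*}
|x^\top Wx|&\le\tfrac\eta2\|x'\|^2+2C_1\|x'\|\|x''\|+C_1\|x''\|^2\\
&\le\eta\|x'\|^2+(C_1+2C_1^2/\eta)\|x''\|^2 .
\end{align*}
Hence the weights equal to $C_1+2C_1^2/\eta$ on $X\setminus\bar U$, and to zero elsewhere, are feasible. The computed weights therefore sum to at most $O(s)+\eta$, and $O(s)$ of them exceed $\eta$. Each of these removes at most $\bar m$ sources from $D_1$. So $|D\setminus D_2|=O(s)$. The constraint of the program also gives
\begin{equation}\label{eq:filtered}
\|W_{\cN(D_2)\cN(D_2)}\|\le2\eta .
\end{equation}

\emph{Step 4 leaves few errors in $D_2$.} Outside $D_2$, both $z^{(1)}$ and $z^{(2)}$ equal $z^0$. Their common error vector $d^U$ there is supported on $U$, and $|d^U|_0\le s+|D\setminus D_2|=O(s)$. By Lemma \ref{lem:spread}(c) and \eqref{eq:u}, the set
\[
\mathcal E=\{l:\|(Wd^U-\Omega u)_l\|>c_1/2\}
\]
has $o(s)$ members. All errors of $z^{(1)}$ and $z^{(2)}$ lie in $U\cup D_2$, so both labelings have at most $2m_0$ errors in every $\cN^+(a)$.

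Let $d^{(1)}$ and $d^{(2)}$ be their error vectors on $D_2$. Then $|d^{(1)}|_0\le s$. By \eqref{eq:filtered}, at most $16\eta^2M^2s/c_1^2$ sources $l\in\cN(D_2)$ have $\|(Wd^{(1)})_l\|>c_1/2$. By Lemma \ref{lem:T}, $z^{(2)}$ is correct at $a\in D_2$ unless $\cN(a)$ contains such a source or meets $\mathcal E$. Therefore
\[
|d^{(2)}|_0\le16\bar m\eta^2M^2s/c_1^2+o(s).
\]

\emph{Step 5 leaves few errors anywhere.} By \eqref{eq:C1}, at most $4C_1^2M^2|d^{(2)}|_0/c_1^2$ sources $l$ have $\|(Wd^{(2)})_l\|>c_1/2$. By Lemma \ref{lem:T} again, the number of errors of $T(z^{(2)})$ is at most
\[
64\bar m^2C_1^2M^4\eta^2s/c_1^4+o(s)=s/4+o(s).\qedhere
\]
\end{proof}

The pilot labeling has at most $|U|\le L^{1-\alpha/2}$ errors. Lemma \ref{lem:half} holds simultaneously for all labelings with at most $L^{1-\alpha/2}$ errors, so it applies in every round. After $\lceil\log_2L\rceil+1$ rounds no error remains. Thus $\wh\cP=\cP$, and $\wh\beta=\wh\beta_{oracle}$ by definition. \qed

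\subsection{Proof of Theorem \ref{thm:local}}

Return to the original units, and work on the event in (C.4) with $\wh\beta=\wh\beta_{oracle}$. Since $f(\wh\beta)\le f(\beta_0)$,
\[
\sum_k\|\Psi_k(\wh\beta_k)\|^2\le C\sum_k\|\Psi_k(\beta_{k0})\|^2=O_p(L/n).
\]
So $\|\wh\beta-\beta_0\|^2=O_p(L/n)$. As $\wh\beta-\beta_0$ is constant on partition sets, $\|\wh\beta-\beta_0\|_\infty^2=O_p\{L/(n\Pmin)\}=o_p(\Delta^2)$. Hence $\wh\Delta/\Delta\to1$ in probability. For $\lambda\le\Delta/(2\delta)$, the penalty between different partition sets is constant near $\wh\beta$.

By (C.4) and Cauchy--Schwarz, each partial derivative of $\Psi_k$ and $V_k$ has bounded norm, and $\|\Psi_k\|^2\le\|V_k\|\le\kappa$. A partial derivative of $f$ in a coordinate of study $k$ is therefore at most $C\|\Psi_k\|/K$ in absolute value. At $\wh\beta$ these bounds are uniformly $O_p(\sqrt{L/n}/K)=o_p(\lambda_0\Pmin)$. By continuity, with probability tending to one all partial derivatives are at most $\lambda_0\Pmin/4$ in absolute value near $\wh\beta$.

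We finish with the comparison used by \citet{MH}. For $\beta$ close to $\wh\beta$, let $\sigma$ be the sum of $\|\beta_a-\beta_l\|_1$ over pairs in a common partition set. Then $\|\beta-\Pi\beta\|_1\le2\sigma/\Pmin$, so
\[
f(\beta)\ge f(\Pi\beta)-\lambda_0\sigma/2\ge f(\wh\beta)-\lambda_0\sigma/2 .
\]
The penalty within partition sets is at least $\lambda\sigma/2$, since $p_\delta(t;\lambda)\ge\lambda t/2$ for $t\le\delta\lambda$. Thus $Q_N(\beta;\lambda)\ge Q_N(\wh\beta;\lambda)$. The choice $\lambda_0=\Delta/(4\delta)$ is admissible, which gives the claim for $\wh\lambda$. \qed

\subsection{Proofs of Theorem \ref{thm:lower}, Corollary \ref{cor} and the examples}
\label{app:lower}

Fix $m$ and $\varrho\in(0,1)$, and let $\ell$ be the smallest eigenvalue of $\cI$. Join distinct $a,l$ if $\|\cI_{al}\|>\varrho\ell/m$. This graph has bounded degree, because $\sum_l\|\cI_{al}\|^2\le q\|\cI\|^2$. Let $\cA_m^c$ consist of the vectors in $\cA_m$ with connected support, and let $\Xi_m^c$ be the corresponding part of $\Xi_m$. For bounded $G$, each source lies in the support of boundedly many members of $\cA_m^c$.

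Split $d\in\cA_m$ into its connected pieces $d^{(i)}$. The cross terms in $d^\top\cI d$ have total absolute value at most
\[
(\varrho\ell/m)\Big(\sum_a\|d_a\|\Big)^2\le\varrho\ell\|d\|^2\le\varrho\sum_id^{(i)\top}\cI d^{(i)} .
\]
Therefore
\begin{equation}\label{eq:conn}
\Xi_m(t)\le\big[1+\Xi_m^c\{(1-\varrho)t\}\big]^m-1 .
\end{equation}
Similarly, if $d,d'\in\cA_m$ have disjoint, nonadjacent supports, then
\begin{equation}\label{eq:corr}
|d^\top\cI d'|\le\varrho\,(d^\top\cI d)^{1/2}(d'^\top\cI d')^{1/2}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Choose $\varrho$ with $(1-\varrho)(1+\eps)\ge1+\eps/2$ and $(1-\varrho)^{-1}<1+\eps/4$. By \eqref{eq:conn}, $\Xi_m^c(1+\eps/2)$ is bounded away from zero. It follows that $\Xi_m^c(1+\eps/4)\to\infty$. Indeed, along a subsequence with $n\Delta^2\to\infty$, the minimum of $d^\top\cI d$ diverges. Along one with $n\Delta^2$ bounded, the vectors with one nonzero block already contribute at least $cL$.

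Each member of $\cA_m^c$ overlaps or is adjacent to boundedly many others. Greedy colouring therefore gives a subfamily $\mathcal F$, with pairwise disjoint and nonadjacent supports, whose contribution to $\Xi_m^c(1+\eps/4)$ diverges.

Call $d\in\mathcal F$ available if every block of $\beta_0+d$ is one of the $\theta_{g0}$. These events are independent, and each has probability at least $G^{-m}$. The vector of sample means is $\beta_0+\xi$, where $\xi\sim N(0,\cI^{-1})$ is independent of $\beta_0$. Put $t_d=(d^\top\cI d)^{1/2}/2$ and $Y_d=d^\top\cI\xi/(2t_d)$. The likelihood at $\beta_0+d$ exceeds that at $\beta_0$ exactly when $Y_d>t_d$.

The $Y_d$ are standard normal, with correlations at most $\varrho$ by \eqref{eq:corr}. By the inequality of \citet{Slepian}, raising all correlations to $\varrho$ cannot decrease the probability that $Y_d\le t_d$ for all available $d$. So maximum likelihood recovers all labels with probability at most
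\[
E\exp\Big\{-G^{-m}\sum_{d\in\mathcal F}\bar\Phi\Big(\frac{t_d-\sqrt\varrho\,Y_0}{\sqrt{1-\varrho}}\Big)\Big\},
\]
where $Y_0$ is standard normal and $\bar\Phi$ is its upper tail function. For fixed $Y_0$, each summand is at least $c(Y_0)\exp\{-(1+\eps/4)t_d^2/2\}$ with $c(Y_0)>0$. The sum diverges, and the expectation tends to zero by dominated convergence.

Under the uniform prior, maximum likelihood maximizes the probability of recovering all labels. Given the correct partition, random assignment of distinct labels to its sets succeeds with probability at least $1/G!$. So every estimator of $\cP$ succeeds with probability at most $G!\,o(1)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
A positive definite matrix $v$ satisfies $x^\top v^{-1}x\ge x_a^\top(v_{aa})^{-1}x_a$. Hence $d^\top\cI d\ge d_a^\top\cI_a^\circ d_a$ for every $a$. So $\Xi_m^c(1-2\eps)$ is at most a constant times the sum in the corollary. Apply \eqref{eq:conn} with $\varrho=\eps$ and $t=1-\eps$.
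\end{proof}

For the examples, write $d^\top\cI d=n\Delta^2e(d)$. Suppose that, for each $m$ and $\varrho$, all but boundedly many $d\in\cA_m^c$ have $e(d)\ge e^*-o(1)$. Suppose also that at least a constant multiple of $L$ vectors in $\cA_2$ have $e(d)=e^*+o(1)$. Then \eqref{eq:conn} and $|\cA_m^c|=O(L)$ give $c^*=8/e^*$.

Under independence, $e^*=1$. Under AR(1) dependence, connected supports are runs. A run of length $t$ that avoids the endpoints has $e(d)\ge\{t(1+\rho^2)-2|\rho|(t-1)\}/(1-\rho^2)$. This bound is smallest, and attained, at $t=1$. For pairs, one source gives $1/(1-\rho^2)$, and both sources with the least favourable signs give $2/(1+|\rho|)$. In the dense case, $\Sigma^{-1}=(I-\rho O)/(1-\rho^2)$, the graph eventually has no edges, and $e^*=1/(1-\rho^2)$.

\end{document}
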